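# The Cost of Privacy Is the Cost of Confidence for Gaussian Tests and Functionals, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of differential privacy (DP), up to logarithmic factors, for every testing problem and every bounded real functional of i.i.d. Gaussian data. The mean, the covariance and the dimension are arbitrary. For $\varepsilon\le1$ and $n\varepsilon\gtrsim\log n$, we show that $\varepsilon$-DP inference at the 95% level is equivalent to non-private inference with error probability $\exp\{-\max(1,1/(n\varepsilon^2))\}$. The equivalence holds up to logarithmic factors in the exponent, constant factors in the sample size and the radius, and a discretization error. For tests, it gives a formula for the private sample complexity that is correct within one logarithmic factor.

We then derive the private minimax length of confidence intervals, up to logarithms, in two sparse regression problems with Gaussian design and bounded signal. The first is an arbitrary linear functional, with unknown well-conditioned design covariance and $s\log(ep)\le\sqrt n$. The second is the proportion of explained variance, with identity design covariance. The private procedure is not computationally efficient, and the equivalence can fail for non-Gaussian data.

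## 1. Introduction

Tests and confidence intervals are often computed from confidential records. Differential privacy (Dwork et al., 2006) limits what such a release reveals about any one record. The basic statistical question is how much accuracy this protection costs. For tests and functionals in high dimensions, it has mostly been answered one problem at a time, with a new mechanism and a new lower bound for each.

Our starting point is the linear model
$$y_i=x_i^\top\beta+e_i,\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^p$ has at most $s$ nonzero entries. Cai, Li, Xia and Zhang (2026) constructed a private debiased interval for one coefficient, for bounded designs with a sparse precision matrix. It is asymptotically as short as the non-private interval when, up to logarithms, $s\ll\sqrt n$ and $\varepsilon\gg\max(n^{-1/2},sn^{-3/4})$. They also observed that dividing the budget among many intervals makes each $\varepsilon$ too small for their method. We ask for the best accuracy for an arbitrary target, including at such small budgets.

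For Gaussian data, the answer can be read off from a non-private problem. Privacy hides groups of about $k=1/\varepsilon$ records. Such a group moves an average by about $k/\sqrt n$ standard errors, and a deviation of this size has probability about $e^{-k^2/n}$. This suggests the correspondence
$$\varepsilon\text{-DP at a fixed confidence level}\quad\longleftrightarrow\quad\text{no privacy, error probability }e^{-\max\{1,\,1/(n\varepsilon^2)\}}. \tag{1}$$
We prove both directions of (1), up to logarithms. The procedures need not resemble averages, and the dimension may be far larger than $n$.

Without privacy, debiased intervals were developed by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Minimax rates for linear and quadratic functionals under sparsity were obtained by Cai and Guo (2017), Collier et al. (2017) and Verzelen and Gassiat (2018). Ma et al. (2024) studied how minimax rates depend on the confidence level.

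With privacy, Canonne et al. (2019) characterized the sample complexity of testing two simple hypotheses. Composite problems behave differently, as the rates for Gaussian mean testing show (Narayanan, 2022); see Hung (2026) for signal detection in regression. Among general methods, subsample-and-aggregate (Nissim et al., 2007) can multiply the sample size by $1/\varepsilon$. The transformations of Asi et al. (2023) and Hopkins et al. (2023) need a robust estimator as input.

The closest general results are privacy wrappers, which evaluate a statistic on large subsets of the data (Fang et al., 2022; Linder et al., 2025; Steinke and Steinke, 2025; Brown et al., 2026). Combined with a union bound, they privatize a scalar procedure whose error probability is roughly $e^{-1/\varepsilon}$. This exponent exceeds $1/(n\varepsilon^2)$ by the factor $n\varepsilon$. For a normal mean, it gives the radius $(n\varepsilon)^{-1/2}$ in place of $n^{-1/2}+(n\varepsilon)^{-1}$.

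Our contributions are as follows.

1. We prove (1) for every bounded real functional of a Gaussian model, when $\varepsilon\le 1$ and $n\varepsilon\gtrsim\log n$. The losses are logarithms in the exponent, constants in the sample size and radius, and a discretization error (Corollary 1). The upper bound uses pure DP, and the lower bound allows $\delta\le\varepsilon/20$.
2. We find the private minimax length, up to logarithms, for two targets in sparse Gaussian regression with bounded signal and $n\varepsilon\gtrsim\log^2n$. They are any linear functional, with unknown well-conditioned covariance and $s\log(ep)\le\sqrt n$ (Theorem 3), and the explained variance, with identity covariance (Theorem 4).
3. We give the private sample complexity of every Gaussian testing problem, simple or composite, within one logarithmic factor (Theorem 5).

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the vector of ones. The matrix $Z_J$ consists of the rows of $Z$ indexed by $J$. The norm $\|v\|_{(q)}$ is the Euclidean norm of the $q$ entries of $v$ that are largest in absolute value; it equals $\|v\|_2$ if $v$ has fewer entries. The closed ball with center $o$ and radius $\rho$ is $B(o,\rho)$. We put $\Lambda_*=\log20$, so that $e^{-\Lambda_*}=0.05$. Positive constants $c,C$ may change from line to line. They are universal, except in Section 4 and its proofs, where they may depend on the constant $L$ in Condition 2.

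## 2. Preliminaries

A dataset is a matrix $Z\in\mathbb R^{n\times d}$ whose rows are the records. Two datasets are neighbors if they differ in one row. All procedures may be randomized.

**Definition 1 (Differential privacy; Dwork et al., 2006).** A procedure $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P\{\mathcal M(Z)\in E\}\le e^\varepsilon\,\mathbb P\{\mathcal M(Z')\in E\}+\delta$$
for all neighbors $Z,Z'$ and all measurable $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

Privacy is required on all datasets. Accuracy is measured when the rows are i.i.d. from a member $P$ of a model $\mathcal P$. The target $\psi(P)$ lies in a separable metric space $(\Psi,\mathrm{dist})$.

**Definition 2 (Minimax radius).** An estimator $\mathcal A$ using $n$ records has *radius $\rho$ at exponent $\Lambda$* if
$$\sup_{P\in\mathcal P}\mathbb P\{\mathrm{dist}(\mathcal A(Z),\psi(P))>\rho\}\le e^{-\Lambda}.$$
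The infimum of such $\rho$ over all estimators is $r_n(\Lambda)$. The infimum over $(\varepsilon,\delta)$-DP estimators is $r_n(\Lambda;\varepsilon,\delta)$.

For real $\psi$, the quantity $2r_n(\Lambda_*;\varepsilon,\delta)$ is the minimax length of a private 95% interval of fixed length. Our lower bounds also cover random lengths. Indeed, by Markov's inequality, the midpoint of a 96% interval with expected length at most $\ell$ has radius $50\ell$ at exponent $\Lambda_*$. A test is an estimator of radius $0$ with $\Psi=\{0,1\}$.

**Lemma 1 (McSherry and Talwar, 2007).** *Let $\mathcal N$ be finite. Suppose that, for each $o\in\mathcal N$, the score $\mathrm{sc}(o)$ changes by at most one between neighbors. Then drawing $o$ with probability proportional to $\exp\{-\varepsilon\,\mathrm{sc}(o)/2\}$ is $\varepsilon$-DP.*

Other standard tools are stated in Appendix B.

## 3. Differentially Private Estimation

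We begin with the easier direction of (1), which holds in any model.

**Theorem 1 (Privacy implies confidence).** *Let $\Lambda\ge\Lambda_*$, $\varepsilon>0$ and $0\le\delta\le\varepsilon e^{-\Lambda}$. Then*
$$r_n(\Lambda;\varepsilon,\delta)\ \ge\ \frac12\,r_n\Big(\max\Big\{\Lambda,\frac{\Lambda^2}{2n\varepsilon^2}\Big\}\Big).$$

The proof applies McDiarmid's inequality to the logarithm of an output probability, as Dwork et al. (2015) did to bound max-information. Our main result is that this simple bound has a converse under the following condition.

**Condition 1.** Every $P\in\mathcal P$ is a normal distribution $N(\mu,\Gamma)$ on $\mathbb R^d$. The set of pairs $(\mu,\Gamma)$ is arbitrary, and $\Gamma$ may be singular.

Linear regression with Gaussian design and errors satisfies Condition 1, with records $(y_i,x_i)$.

Let $\mathcal G_M$ be the group of orthogonal $M\times M$ matrices $O$ with $O\mathbf 1=\mathbf 1$. If $Z$ has $M$ i.i.d. normal rows and $O\in\mathcal G_M$, then $OZ$ has the same distribution as $Z$. Rotation therefore preserves the accuracy of an estimator while spreading each record over all of its inputs. Random linear combinations of Gaussian records were used for private sampling by Ghazi et al. (2023).

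> **Algorithm 1. Private estimation from a high-confidence estimator**
>
> **Input:** a dataset $Z$ with $2n$ rows, an estimator $\mathcal A$ using $n$ records, a finite set $\mathcal N\subset\Psi$, radii $\rho,\zeta\ge0$, an integer $1\le k\le n/2$, and $\varepsilon$.
>
> 1. *Rotation.* For each $J\subset[2n]$ of size $2n-k$, let $Q_J$ be the conditional law of $\mathcal A((OZ_J)_{[n]})$ given $Z$, where $O$ is Haar distributed on $\mathcal G_{2n-k}$.
> 2. *Rejection.* Say that $J$ rejects $o\in\mathcal N$ if $Q_J(B(o,\rho+\zeta))\le1/2$.
> 3. *Score.* Let $\mathrm{sc}(o)$ be the smallest size of a subset of $[2n]$ that meets every $J$ rejecting $o$.
>
> **Output:** $o\in\mathcal N$, drawn with probability proportional to $\exp\{-\varepsilon\,\mathrm{sc}(o)/2\}$.

Steps 2 and 3 follow the idea of the wrappers of Fang et al. (2022), Linder et al. (2025) and Steinke and Steinke (2025). Their privacy needs no assumption on the data or on $\mathcal A$.

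**Lemma 2.** *Algorithm 1 is $\varepsilon$-DP.*

The accuracy rests on the next lemma, which is the main technical result. It says that, after rotation, an event of probability $e^{-\Lambda_0}$ cannot be made likely by deleting fewer than about $\sqrt{n\Lambda_0}$ records, up to a logarithm.

**Lemma 3 (Stability under deletion).** *Let the records be i.i.d. normal. Let $E\subset\Psi$ be a Borel set into which $\mathcal A$, run on $n$ records, falls with probability at most $e^{-\Lambda_0}$, where $\Lambda_0\ge6$. There is a universal $c_0>0$ such that, for $1\le k\le n/2$,*
$$\mathbb P\Big\{\max_{|J|=2n-k}Q_J(E)\ge\frac12\Big\}\le e^{-\Lambda_0/2}+\exp\Big\{k\log\frac{2e^2n}{k}-c_0\sqrt{n\Lambda_0}\Big\}.$$

A direct union bound gives $\Lambda_0$ in place of $\sqrt{n\Lambda_0}$. The improvement comes from a correlation inequality for the rows of a random orthogonal matrix. We prove it by the method of Klartag and Regev (2011), which combines spherical harmonics with a martingale. Their theorem gives approximate independence for sets of measure at least $\exp(-cn^{1/3})$. We need much smaller sets, for which approximate independence fails, and we prove a one-sided bound for sets of every size.

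**Theorem 2 (Confidence implies privacy).** *Assume Condition 1, and let $\Lambda\ge\Lambda_*$ and $0<\varepsilon\le1$. Let $\mathcal N\subset\Psi$ be a finite set such that every $\psi(P)$ is within $\zeta$ of $\mathcal N$. Put*
$$\kappa=\frac{\Lambda+\log|\mathcal N|}{\varepsilon},\qquad\Lambda_0=3\Lambda+C_0\,\frac{\kappa^2}{n}\log^2\frac n\kappa,$$
*where $C_0$ is a universal constant, and assume $n\ge8\kappa$. If $\mathcal A$ has radius $\rho$ at exponent $\Lambda_0$, then Algorithm 1 with $k=\lfloor4\kappa\rfloor$ has radius $2\rho+\zeta$ at exponent $\Lambda$. Hence*
$$r_{2n}(\Lambda;\varepsilon,0)\le2\,r_n(\Lambda_0)+\zeta.$$

For a real target, we take $\mathcal N$ to be an equally spaced grid of $2n+1$ points. Theorems 1 and 2 then give the precise form of (1).

**Corollary 1.** *Assume Condition 1, and let $\psi$ take values in $[-b_0,b_0]$. If $n\ge2$, $\varepsilon\le1$, $0\le\delta\le\varepsilon/20$ and $n\varepsilon\ge C\log n$, then*
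$$\frac12\,r_{2n}\Big(\max\Big\{\Lambda_*,\frac1{n\varepsilon^2}\Big\}\Big)\ \le\ r_{2n}(\Lambda_*;\varepsilon,\delta)\ \le\ 2\,r_n\Big(9+\frac{C\log^4n}{n\varepsilon^2}\Big)+\frac{b_0}n.$$

Both outer expressions are non-private quantities. The dimension and the nuisance parameters enter only through them. The term $b_0/n$ can be replaced by $b_0/n^a$ for any fixed $a$, at the price of a larger $C$.

For a target in a general metric space, Theorems 1 and 2 match in the same sense whenever $\Lambda\ge\log|\mathcal N|$. The corresponding non-private exponent is then $\Lambda+\Lambda^2/(n\varepsilon^2)$. We do not claim a match for a high-dimensional target at a fixed confidence level.

## 4. Differentially Private Confidence Intervals

We now return to sparse regression. By Section 3, it suffices to track the confidence level in non-private arguments.

**Condition 2.** The records satisfy $y_i=x_i^\top\beta+e_i$, where $x_i\sim N(0,\Sigma)$ and $e_i\sim N(0,\sigma^2)$ are independent. The model consists of all $(\beta,\Sigma,\sigma)$ such that $\|\beta\|_0\le s$, $\|\beta\|_2\le1$, $1/2\le\sigma\le2$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$. Here $1\le s\le p$ and $L\ge1$ are given.

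**Condition 3.** We have $n\ge2$, $\varepsilon\le1$, $0\le\delta\le\varepsilon/20$, and $n\varepsilon\ge C\log^2n$ for a sufficiently large $C$.

The first target is a linear functional $\xi^\top\beta$. Examples are a coefficient, the total effect of a group of covariates, and the mean response at a new point.

**Theorem 3 (Linear functionals).** *Assume Conditions 2 and 3, and $s\log(ep)\le\sqrt n$. For $\xi\in\mathbb R^p$, put*
$$q=\big\lceil\max\{s,\ s^2\min(1,n\varepsilon^2)\}\big\rceil,\qquad R=\|\xi\|_{(q)}\Big(\frac1{\sqrt n}+\frac1{n\varepsilon}\Big).$$
*For the target $\xi^\top\beta$,*
$$\frac{cR}{\sqrt{\log(es)}}\ \le\ r_n(\Lambda_*;\varepsilon,\delta)\ \le\ CR\,\big(\log^2n+\sqrt{\log p}\big).$$

Privacy thus changes both the noise level and the number of entries of $\xi$ that matter. Suppose that $\xi$ has $m$ entries equal to one and the rest zero, with $s<m<s^2$. There are four regimes.

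| Range of $n\varepsilon^2$ | Order of $R$ |
|---|---|
| at least $1$ | $\sqrt{m/n}$ |
| from $m/s^2$ to $1$ | $\sqrt m/(n\varepsilon)$ |
| from $1/s$ to $m/s^2$ | $s/\sqrt n$ |
| at most $1/s$ | $\sqrt s/(n\varepsilon)$ |

In the third regime privacy is already costly, yet a further decrease of $\varepsilon$ does not change the rate.

For one coefficient, $R=n^{-1/2}+(n\varepsilon)^{-1}$. This needs neither a sparse precision matrix nor a relation between $s$ and $\varepsilon$. On the other hand, the interval of Cai, Li, Xia and Zhang (2026) is computationally efficient, covers bounded non-Gaussian designs, and has the same asymptotic length as the debiased Lasso interval in its range.

The second target is the proportion of explained variance under an isotropic design,
$$\eta=\frac{\|\beta\|_2^2}{\|\beta\|_2^2+\sigma^2}.$$

**Theorem 4 (Explained variance).** *Assume Conditions 2 and 3 with $L=1$, so that $\Sigma=I_p$. For any $1\le s\le p$, put*
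$$R=\min\Big[1,\ \frac1{\sqrt n}+\frac1{n\varepsilon}+\min\Big\{\frac sn,\ \frac{\sqrt p}{n}+\frac{\sqrt p}{n^{3/2}\varepsilon}\Big\}\Big].$$
*For the target $\eta$,*
$$cR\ \le\ r_n(\Lambda_*;\varepsilon,\delta)\ \le\ CR\,(\log^2n+\log p).$$

For a dense signal with $s=p>n$, the privacy term is $\sqrt p/(n^{3/2}\varepsilon)$. It exceeds the parametric term $1/(n\varepsilon)$ by the factor $\sqrt{p/n}$, although only one number is released.

## 5. Differentially Private Hypothesis Testing

Let $\mathcal P_0$ and $\mathcal P_1$ be disjoint nonempty families of distributions. Let $n(\Lambda)$ be the smallest sample size at which some test has both error probabilities at most $e^{-\Lambda}$, uniformly over the two families. Let $n_{\varepsilon,\delta}$ be the smallest sample size at which some $(\varepsilon,\delta)$-DP test has both errors uniformly at most $0.05$. Define
$$N^*=\frac1\varepsilon+\inf_{\Lambda\ge\Lambda_*}\Big\{n(\Lambda)+\frac1{\Lambda\varepsilon^2}\Big\}. \tag{2}$$

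**Theorem 5.** *Suppose that $\mathcal P_0\cup\mathcal P_1$ satisfies Condition 1 and $n(\Lambda_*)<\infty$. If $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/20$, then*
$$N^*/3\ \le\ n_{\varepsilon,\delta}\ \le\ CN^*\log(e\varepsilon N^*).$$

As a check, consider testing $\mu=0$ against $\|\mu\|_2\ge\alpha$ in the model $N(\mu,I_d)$, with $\alpha\le1$. The classical chi-square calculation gives $n(\Lambda)\asymp(\sqrt{d\Lambda}+\Lambda)/\alpha^2$. Minimizing in (2) yields
$$N^*\asymp\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}.$$
This is the rate of Narayanan (2022). Both its upper and its lower bound, including the middle term, follow up to a logarithm from a non-private calculation.

Condition 1 cannot simply be dropped. For Bernoulli$(0)$ against Bernoulli$(\pi)$, we have $n(\Lambda)\le\lceil\Lambda/\pi\rceil$, so $N^*\lesssim1/\pi+1/(\varepsilon\sqrt\pi)$. However, the two samples differ in $n\pi$ records on average, and one record changes the rejection probability of a private test by at most $2\varepsilon$. Hence $n_{\varepsilon,\delta}\gtrsim1/(\varepsilon\pi)$.

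## 6. Discussion

For Gaussian tests and real functionals, this paper reduces private minimax theory, up to logarithms, to non-private minimax theory at high confidence. The construction also gives robustness. On the event used in the proof of Theorem 2, a minimizer of the score stays within $2\rho+\zeta$ of the target after any $\lfloor k/2\rfloor$ records are replaced, because each replacement changes each score by at most one.

Several questions remain. The logarithm in Theorem 5 comes from a union bound over deleted sets, and we do not know whether it is necessary. Algorithm 1 examines $\binom{2n}{k}$ subsets, so the rates attainable in polynomial time may be worse. It would also be useful to know which non-Gaussian models, such as generalized linear models, satisfy (1).

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with radius $\rho$ at exponent $\Lambda$. Clearly $r_n(\Lambda)\le\rho$. It remains to show that $r_n(\Lambda^2/(2n\varepsilon^2))\le2\rho$.

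Fix $P$, and define
$$f(Z)=\mathbb P\{\mathcal M(Z)\notin B(\psi(P),\rho)\mid Z\},\qquad g=\log(f+e^{-\Lambda}).$$
Since $\delta\le(e^\varepsilon-1)e^{-\Lambda}$, any two neighbors satisfy $f(Z)+e^{-\Lambda}\le e^\varepsilon\{f(Z')+e^{-\Lambda}\}$. Thus $g$ changes by at most $\varepsilon$ between neighbors.

Jensen's inequality gives $\mathbb Eg\le\log2-\Lambda$. On the event $f\ge1/2$, we therefore have $g-\mathbb Eg\ge\Lambda-\log4\ge\Lambda/2$. By (B1),
$$\mathbb P(f\ge1/2)\le\exp\{-\Lambda^2/(2n\varepsilon^2)\}.$$

Fix $\iota>0$ and a dense sequence in $\Psi$. Let $\mathcal A(Z)$ be the first point $o$ of the sequence with $\mathbb P\{\mathcal M(Z)\in B(o,\rho+\iota)\mid Z\}>1/2$, or a fixed point if there is none. This estimator does not depend on $P$. When $f<1/2$, such a point exists, and its ball meets $B(\psi(P),\rho)$. So $\mathcal A(Z)$ is within $2\rho+\iota$ of $\psi(P)$. Let $\iota\downarrow0$. ∎

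### A.2 Correlation inequalities for random rotations

Let $u_1,\dots,u_M$ be the rows of a Haar matrix in $\mathcal G_M$. A *density* is a nonnegative random variable with mean one.

We repeatedly use the following consequence of Haar invariance. Given all but $M'$ of the rows, the remaining rows are distributed as $O'H$. Here $H$ is any fixed completion of the given rows to a member of $\mathcal G_M$, and $O'$ is Haar on $\mathcal G_{M'}$. Each remaining row is a function of the corresponding row of $O'$. The lemmas below therefore also hold conditionally, with $M'$ in place of $M$.

The first lemma extends Theorem 5.2 of Klartag and Regev (2011, arXiv version), which treats orthogonal pairs of uniform unit vectors in the range $ab\le cM$.

**Lemma 4.** *Let $M\ge2$ and $a,b\ge1$. Let $f(u_1)\le e^a$ and $h(u_2)\le e^b$ be densities. With $C_1=192e^2$,*
$$|\mathbb E[fh]-1|\le\exp(C_1ab/M)-1.$$

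*Proof.* By symmetry, assume $a\ge b$. Put $x=32e^2ab/M$. We always have $0\le\mathbb E[fh]\le e^b$, and hence $|\mathbb E[fh]-1|\le e^b-1$. This proves the claim if $x\ge b/4$. Assume from now on that $x<b/4$, that is, $M>128e^2a$.

The vectors $(u_i-\mathbf 1/M)/\sqrt{1-1/M}$, $i=1,2$, form a uniformly random pair of unit vectors in $\mathbf 1^\perp$ with inner product $t=-1/(M-1)$. Regard $f$ and $h$ as functions on the unit sphere of $\mathbf 1^\perp$, with spherical harmonic components $f_j$ and $h_j$. By (B3),
$$|\mathbb E[fh]-1|\le\sum_{j\ge1}|P_j(t)|\,\|f_j\|_2\|h_j\|_2. \tag{3}$$

*The eigenvalues.* We have $P_1(t)=t$. Let $W$ be a coordinate of a uniform unit vector in $\mathbb R^{M-2}$. For $j\ge2$, (B3) gives
$$|P_j(t)|\le\nu_j:=\mathbb E\{t^2+(1-t^2)W^2\}^{j/2}.$$
The sequence $\nu_j$ is nonincreasing. Writing a Gaussian vector in polar coordinates shows that $\|W\|_j\le\sqrt{j/(M-2)}$. By Minkowski's inequality, $\nu_j\le(|t|+\|W\|_j)^j\le(4j/M)^{j/2}$.

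*The components.* Let $\gamma\ge2$, with conjugate exponent $\gamma'$. Since $f$ is a density bounded by $e^a$, we have $\|f\|_{\gamma'}\le e^{a/\gamma}$. Hölder's inequality and (B2) give
$$\|f_j\|_2^2=\langle f,f_j\rangle\le e^{a/\gamma}\gamma^{j/2}\|f_j\|_2.$$
Taking $\gamma=2\max(1,a/j)$ yields $\|f_j\|_2\le\{2e\max(1,a/j)\}^{j/2}$. The same holds for $h_j$ with $b$ in place of $a$.

*The sum.* The term $j=1$ in (3) is at most $2e\sqrt{ab}/(M-1)\le x$.

For $2\le j\le2a$, we have $\max(1,a/j)\le2a/j$. The $j$th term is therefore at most $(x/b)^{j/2}+(x/j)^{j/2}$. Since $x/b<1/4$, the first parts sum to at most $2x$. For the second parts,
$$\Big(\frac x{2i}\Big)^i\le\frac{x^i}{i!},\qquad\Big(\frac x{2i+1}\Big)^{i+1/2}\le\frac12\Big\{\frac{x^i}{i!}+\frac{x^{i+1}}{(i+1)!}\Big\}\qquad(i\ge1),$$
so they sum to at most $2(e^x-1)$.

For $j>2a$, put $j_0=\lfloor2a\rfloor+1\le3a$. By the Cauchy–Schwarz inequality, these terms sum to at most
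$$\nu_{j_0}\|f\|_2\|h\|_2\le(12a/M)^ae^a\le12ea/M\le x.$$

In total, (3) is at most $4x+2(e^x-1)\le e^{6x}-1$. ∎

**Lemma 5.** *Let $m=M-n\ge1$ and $a,b\ge1$. Let $f(u_1,\dots,u_n)\le e^a$ and $h(u_M)\le e^b$ be densities. For a universal constant $C_2$,*
$$\mathbb E[fh]\le\exp\big(C_2\,b\sqrt{a/m}\big).$$

*Proof.* Put $\Theta=2C_1b/\sqrt m$ and $\gamma=\sqrt a/(2\Theta)$. If $a>m$, the bound $\mathbb E[fh]\le e^b$ suffices. If $\gamma<2$, then $a<4\Theta\sqrt a$, and the bound $\mathbb E[fh]\le e^a$ suffices. So assume $a\le m$ and $\gamma\ge2$.

Consider the martingale $V_j=\mathbb E[(1+h)/2\mid u_1,\dots,u_j]$ for $0\le j\le n$. It satisfies $V_0=1$ and $V_j\ge1/2$. Put
$$Y_j=\frac{V_j}{V_{j-1}},\qquad\theta_j=\frac{2C_1b}{M-j+1}.$$
Then $\sum_{j\le n}\theta_j^2\le\Theta^2$ and $\gamma\theta_j\le\frac12\sqrt{a/m}\le\frac12$.

Condition on $u_1,\dots,u_{j-1}$. The variable $(1+h)/(2V_{j-1})$ is a density bounded by $1+e^b\le e^{2b}$, and $Y_j$ is its conditional mean given $u_j$. Let $t\ge1$. If either event $\{\pm(Y_j-1)>e^{\theta_jt}-1\}$ had probability at least $e^{-t}$, its normalized indicator would contradict Lemma 4. Hence $T_j=\theta_j^{-1}\log(1+|Y_j-1|)$ satisfies
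$$\mathbb P(T_j>t\mid u_1,\dots,u_{j-1})\le2e^{-t}\qquad(t\ge1).$$

We have $|Y_j-1|\le\theta_jT_je^{\theta_jT_j}$ and $\max(1,Y_j)\le e^{\theta_jT_j}$. Taylor's theorem gives
$$\begin{aligned}Y_j^\gamma&\le1+\gamma(Y_j-1)+\tfrac12\gamma^2(Y_j-1)^2\max(1,Y_j)^{\gamma-2}\\&\le1+\gamma(Y_j-1)+\tfrac12\gamma^2\theta_j^2T_j^2e^{T_j/2}.\end{aligned}$$
The conditional mean of $Y_j^\gamma$ is thus at most $1+C\gamma^2\theta_j^2$. It follows that $\mathbb EV_n^\gamma\le\exp(C\gamma^2\Theta^2)$. By Jensen's inequality under the density $f$,
$$\mathbb E[fV_n]\le(\mathbb E[fV_n^\gamma])^{1/\gamma}\le\exp(a/\gamma+C\gamma\Theta^2)\le\exp(C\Theta\sqrt a).$$
Finally, $\mathbb E[fh]=2\,\mathbb E[fV_n]-1\le(\mathbb E[fV_n])^2$. ∎

### A.3 Proofs for Algorithm 1

**Proof of Lemma 2.** Let $Z$ and $Z'$ differ in row $i$. If $i\notin J$, then $Q_J$ is the same for both datasets. So if a set meets every $J$ that rejects $o$ under $Z$, its union with $\{i\}$ meets every $J$ that rejects $o$ under $Z'$. By symmetry, the two scores differ by at most one. Apply Lemma 1. ∎

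**Proof of Lemma 3.** Let $O$ be Haar on $\mathcal G_{2n}$ and independent of $Z$. Since $OZ$ has the law of $Z$, we may compute all the $Q_J$ from $OZ$. Define
$$F=\mathbb P\{\mathcal A((OZ)_{[n]})\in E\mid O,Z\},\qquad a=\Lambda_0/2\ge3.$$
We have $\mathbb EF\le e^{-2a}$. By Markov's inequality, $\mathbb E[F\mid Z]\le e^{-a}$ except with probability $e^{-a}$. Fix such a $Z$. Then $F$ is a function of $u_1,\dots,u_n$ with values in $[0,1]$, and only $O$ is random.

Let $\mathcal F_i$ be generated by the last $i$ rows of $O$, and put $V_i=\mathbb E[F+e^{-a}\mid\mathcal F_i]$. For $J_0=[2n-k]$, the conditioning property in Section A.2 gives
$$Q_{J_0}(E)=\mathbb E[F\mid\mathcal F_k]\le V_k.$$

Fix $1\le i\le k$ and condition on $\mathcal F_{i-1}$. There remain $2n-i+1\ge n+n/2$ rows. The variable $(F+e^{-a})/V_{i-1}$ is a density bounded by $e^a+1\le e^{2a}$. Its conditional mean given $\mathcal F_i$ is $Y_i=V_i/V_{i-1}$.

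Put $\theta=2C_2\sqrt{a/n}$, and let $t\ge1$. If the event $\{Y_i>e^{\theta t}\}$ had probability at least $e^{-t}$, its normalized indicator would contradict Lemma 5. Hence $\mathbb P(Y_i>e^{\theta t}\mid\mathcal F_{i-1})\le e^{-t}$, and
$$\mathbb E\big[Y_i^{1/(2\theta)}\mid\mathcal F_{i-1}\big]\le e^{1/2}+\int_1^\infty\tfrac12e^{-t/2}\,dt\le e.$$
It follows that $\mathbb E(V_k/V_0)^{1/(2\theta)}\le e^k$.

Since $V_0\le2e^{-a}$, the event $Q_{J_0}(E)\ge1/2$ forces $V_k/V_0\ge e^a/4\ge e^{a/2}$. By Markov's inequality, its probability is at most
$$\exp\{k-a/(4\theta)\}=\exp\{k-c_0\sqrt{n\Lambda_0}\},\qquad c_0=1/(8\sqrt2\,C_2).$$
Permutation matrices belong to $\mathcal G_{2n}$, so the same bound holds for every $J$. A union bound over at most $(2en/k)^k$ sets completes the proof. ∎

**Proof of Theorem 2.** Take $C_0=81/c_0^2$ and fix $P$. Let $E$ be the complement of $B(\psi(P),\rho)$. We have $1\le k\le n/2$, $\Lambda_0\ge6$, $\kappa\ge\Lambda$ and $\log(n/\kappa)>2$. Moreover,
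$$k\log(2e^2n/k)\le8\kappa\log(n/\kappa),\qquad c_0\sqrt{n\Lambda_0}\ge9\kappa\log(n/\kappa).$$
By Lemma 3, except with probability $e^{-3\Lambda/2}+e^{-2\Lambda}$, every $Q_J$ gives mass more than $1/2$ to $B(\psi(P),\rho)$. We work on this event.

Some $o^*\in\mathcal N$ is within $\zeta$ of $\psi(P)$. No $J$ rejects it, so its score is zero.

If $\mathrm{dist}(o,\psi(P))>2\rho+\zeta$, then $B(o,\rho+\zeta)$ is disjoint from $B(\psi(P),\rho)$, and every $J$ rejects $o$. A set that meets all subsets of size $2n-k$ has at least $k+1$ elements, so $\mathrm{sc}(o)\ge k+1$. The probability of drawing any such $o$ is therefore at most
$$|\mathcal N|e^{-\varepsilon(k+1)/2}\le|\mathcal N|e^{-2\varepsilon\kappa}\le e^{-2\Lambda}.$$
The total failure probability is at most $e^{-3\Lambda/2}+2e^{-2\Lambda}\le e^{-\Lambda}$. ∎

### A.4 Proofs for confidence intervals

Throughout this section, $\lambda=\max\{1,1/(n\varepsilon^2)\}$. Thus $\sqrt{\lambda/n}\asymp n^{-1/2}+(n\varepsilon)^{-1}$, and Condition 3 gives $\lambda\le n$. We write $X$, $y$ and $\mathbf e$ for the design matrix, the responses and the errors.

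The next lemma tracks the confidence level for standard estimators. The debiasing weights follow Javanmard and Montanari (2014). The estimators of $\eta$ follow Dicker (2014) and Verzelen and Gassiat (2018).

**Lemma 6.** *Assume Condition 2, and let $1\le\Lambda\le cn$ for a sufficiently small $c$.*

*(i) If $s\log(ep)\le2\sqrt n$, then for the target $\xi^\top\beta$ and every integer $q\ge s$,*
$$r_n(\Lambda)\le C\|\xi\|_{(q)}\sqrt{\frac{\Lambda+s^2\log(ep)/q}{n}}.$$

*(ii) If $\Sigma=I_p$, then for the target $\eta$,*
$$r_n(\Lambda)\le C\sqrt{\Lambda/n}+C\min\{s\log(ep),\sqrt{p\Lambda}\}/n.$$

*Proof.* We use a bounded number of events. The constants are chosen so that they hold together with probability at least $1-e^{-\Lambda}$.

Put $\omega^2=\{s\log(ep)+\Lambda\}/n$. Let $\hat\beta$ minimize $\|y-Xb\|_2$ over $s$-sparse $b$, and put $h=\hat\beta-\beta$. Let $\Pi_S$ be the projection onto the span of the columns of $X$ indexed by $S$. By (B4) and a union bound,
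$$\max_{|S|\le2s}\|\Pi_S\mathbf e\|_2^2\le Cn\omega^2.$$
For $S=\mathrm{supp}(h)$, the definition of $\hat\beta$ gives
$$0\le\|\mathbf e\|_2^2-\|y-X\hat\beta\|_2^2=2(\Pi_S\mathbf e)^\top Xh-\|Xh\|_2^2.$$
Consequently,
$$\|Xh\|_2^2\le Cn\omega^2,\qquad0\le\|\mathbf e\|_2^2-\|y-X\hat\beta\|_2^2\le Cn\omega^2. \tag{4}$$

(i) Write $\xi=\xi'+\xi''$, where $\xi'$ keeps the $q$ entries that are largest in absolute value. Then $\|\xi'\|_2=\|\xi\|_{(q)}$ and $\|\xi''\|_{(2s)}\le\sqrt{2s/q}\,\|\xi'\|_2$.

Put $v_0=\Sigma^{-1}\xi'$ and $\hat\Sigma=X^\top X/n$. By (B4) and a union bound,
$$|v^\top(\hat\Sigma-\Sigma)v'|\le C\omega\|v\|_2\|v'\|_2 \tag{5}$$
whenever $v$ and $v'$ lie in a common subspace spanned by $v_0$ and at most $2s$ coordinate vectors. Our assumptions make $\omega$ small, so (4) and (5) give $\|h\|_2\le C\omega$.

Let $w\in\mathbb R^n$ have minimal Euclidean norm subject to $\|X^\top w-\xi'\|_{(2s)}\le C\omega\|\xi'\|_2$, with $w=0$ if this is infeasible. By (5), the vector $Xv_0/n$ is feasible, and so $\|w\|_2\le C\|\xi'\|_2/\sqrt n$.

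The estimator $\xi^\top\hat\beta+w^\top(y-X\hat\beta)$ has error
$$w^\top\mathbf e+(\xi'-X^\top w)^\top h+\xi''^\top h.$$
Since $w$ depends only on $X$, the first term is conditionally normal. The error is therefore at most
$$C\|\xi'\|_2\big\{\sqrt{\Lambda/n}+\omega^2+\omega\sqrt{s/q}\big\}.$$
The claim follows from $\omega^2\le3\sqrt{\Lambda/n}$ and $q\ge s$.

(ii) Put $v=\|\beta\|_2^2+\sigma^2$. By (B4), both $\|y\|_2^2/(nv)$ and $\|\mathbf e\|_2^2/(n\sigma^2)$ are within $C\sqrt{\Lambda/n}\le1/2$ of one. By (4), the estimator $1-\|y-X\hat\beta\|_2^2/\|y\|_2^2$ is within $C(\sqrt{\Lambda/n}+\omega^2)$ of $\eta$. This gives the first term of the minimum.

For the second term, let $W=X^\top y/\|y\|_2$. Given $y$, this vector is normal with mean $\beta\|y\|_2/v$ and covariance $I_p-\beta\beta^\top/v$. Hence
$$\mathbb E[\|W\|_2^2\mid y]=p-\eta+\eta\|y\|_2^2/v.$$
By (B4), the estimator $(\|W\|_2^2-p)/n$ is within $C(\sqrt{\Lambda/n}+\sqrt{p\Lambda}/n)$ of $\eta$. ∎

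**Proof of the upper bounds in Theorems 3 and 4.** We have $|\xi^\top\beta|\le\|\xi\|_{(q)}$ and $0\le\eta\le1$. Apply Corollary 1 with $\lfloor n/2\rfloor$ in place of $n$. The required exponent is at most
$$\Lambda_0=9+C\log^4n/(n\varepsilon^2)\le C\lambda\log^4n.$$
Condition 3 makes $\Lambda_0/n$ as small as Lemma 6 requires. For Theorem 3, use Lemma 6(i) and $s^2/q\le\lambda$. For Theorem 4, use Lemma 6(ii) and the trivial radius one. In both cases the discretization error is absorbed. ∎

**Lemma 7.** *Let $\psi$ be real, $0\le\delta\le\varepsilon/20$ and $P_0\in\mathcal P$. Take a finitely supported prior on $\{P\in\mathcal P:\psi(P)\ge\psi(P_0)+\Delta\}$. Let $\ell$ be the likelihood ratio of the resulting mixture of $n$-sample laws to $P_0^n$. If $\mathbb E_0\ell^2\le2e^\lambda$, then $r_n(\Lambda_*;\varepsilon,\delta)\ge\Delta/4$.*

*Proof.* Suppose that an estimator has radius less than $\Delta/2$ at exponent $\lambda\Lambda_*$. Consider the event that it exceeds $\psi(P_0)+\Delta/2$. Its probability is at most $20^{-\lambda}$ under $P_0$, and at least $0.95$ under the mixture. By the Cauchy–Schwarz inequality, the latter probability is at most $\{2(e/20)^\lambda\}^{1/2}<0.6$, a contradiction.

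Thus $r_n(\lambda\Lambda_*)\ge\Delta/2$. Apply Theorem 1, noting that $\Lambda_*^2/2\ge\Lambda_*$. ∎

We use the usual sparse priors (Cai and Guo, 2017; Verzelen and Gassiat, 2018). Let $P_\beta$ be the model with $\Sigma=I_p$ and $\sigma^2=1-\|\beta\|_2^2$, where $\|\beta\|_2^2\le1/2$. A Gaussian integral gives $\int dP_\beta\,dP_{\beta'}/dP_0=(1-\beta^\top\beta')^{-1}$. For independent draws $\beta,\beta'$ from a prior, we obtain
$$\mathbb E_0\ell^2=\mathbb E(1-\beta^\top\beta')^{-n}\le\mathbb E\exp(2n|\beta^\top\beta'|). \tag{6}$$

**Proof of the lower bound in Theorem 3.** After permuting coordinates and changing signs, assume $\xi_1\ge\dots\ge\xi_p\ge0$. Since $\sum_{i\le q}1/i\le2\log(es)$, some $j\le\min(p,q)$ satisfies
$$j\xi_j^2\ge\|\xi\|_{(q)}^2/\{2\log(es)\}.$$
Put $m=\min(s,j)$ and $\tau^2=\lambda j/(4nm^2)$. Let $\beta$ equal $\tau$ on a uniformly random $m$-subset of $[j]$, and zero elsewhere. Then
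$$\xi^\top\beta\ge m\tau\xi_j=\tfrac12\xi_j\sqrt{\lambda j/n}.$$

If $j\le s$, then $\beta$ is deterministic and $\|\beta\|_2^2=\lambda/(4n)\le1/4$. In this case (6) is at most $e^{\lambda/2}$.

If $j>s$, then $q>s$, so $j\le\lceil s^2/\lambda\rceil\le2s^2/\lambda$. Hence $2n\tau^2\le1$ and $\|\beta\|_2^2\le s/(2n)\le1/2$. By (B5), (6) is at most
$$\exp\{(s^2/j)(e^{2n\tau^2}-1)\}\le\exp(4n\tau^2s^2/j)=e^\lambda.$$

In both cases, Lemma 7 gives the claim. ∎

**Proof of the lower bound in Theorem 4.** First take $\sigma=1$, and let only $\beta_1$ be nonzero. Compare $\beta_1=1/2$ with $\beta_1=1/2+t$, where $t=\frac12\sqrt{\lambda/n}\le1/2$. The values of $\eta$ differ by at least $t/2$. The second moment of the likelihood ratio is $(1-2t^2)^{-n/2}\le e^{\lambda/2}$. Lemma 7 gives the lower bound $c\sqrt{\lambda/n}$.

Next put $\tau^2=\min\{1,\sqrt{p\lambda}/s,n/s\}/(2n)$. Let $\beta$ have entries $\pm\tau$, with independent fair signs, on a uniformly random $s$-subset $S$ of $[p]$. Under $P_\beta$ we have $\eta=s\tau^2\le1/2$, while $\eta=0$ under $P_0$.

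Let $S'$ be the support of an independent copy. We use $e^{|z|}\le2\cosh z$, then (B5), and then $\cosh z-1\le z^2$ for $|z|\le1$. This shows that (6) is at most
$$2\,\mathbb E\{\cosh(2n\tau^2)\}^{|S\cap S'|}\le2\exp\{(s^2/p)(2n\tau^2)^2\}\le2e^\lambda.$$
Lemma 7 gives the lower bound $c\min\{s,\sqrt{p\lambda},n\}/n$. The larger of the two bounds is at least $cR$. ∎

### A.5 Proof of Theorem 5

*Lower bound.* Suppose that a private test on $N$ records has both errors at most $0.05$. Put $\Lambda=\max\{\Lambda_*,\Lambda_*^2/(2N\varepsilon^2)\}$. Theorem 1 with $\Psi=\{0,1\}$ gives $n(\Lambda)\le N$. By the choice of $\Lambda$, we also have $1/(\Lambda\varepsilon^2)\le N$.

Let $f$ be the rejection probability given the data. As in Section A.1, $\log(f+1/20)$ changes by at most $\varepsilon$ between neighbors. It is at most $-\log10$ on some dataset and at least $0$ on another. Hence $N\ge1/\varepsilon$. Adding the three bounds gives $N^*\le3N$.

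*Upper bound.* Choose $\Lambda\ge\Lambda_*$ such that
$$N_0=\lceil1/\varepsilon+n(\Lambda)+1/(\Lambda\varepsilon^2)\rceil\le3N^*.$$
Put $n=KN_0$ for an integer $K\ge32$. Run a test with errors at most $e^{-\Lambda}$ on each of $K$ disjoint blocks, and take a majority vote. The errors of the resulting test are at most $2^Ke^{-K\Lambda/2}\le e^{-K\Lambda/4}$.

Apply Theorem 2 to this test, with target exponent $\Lambda_*$, $\mathcal N=\{0,1\}$ and $\rho=\zeta=0$. Here $1/\varepsilon\le\kappa\le4/\varepsilon$, so $n\ge8\kappa$. Since $1/(N_0\varepsilon^2)\le\Lambda$, the required exponent is at most
$$\Lambda\{3+16C_0K^{-1}\log^2(KN_0\varepsilon)\}.$$
This is at most $K\Lambda/4$ when $K=\lceil C\log(eN_0\varepsilon)\rceil$ and $C$ is large enough. We obtain an $\varepsilon$-DP test on $2KN_0\le CN^*\log(e\varepsilon N^*)$ records. ∎

## Appendix B. Useful Tools

**(B1) Bounded differences** (McDiarmid, 1989). Suppose that a function $g$ of $n$ independent variables changes by at most $\Delta$ when one variable changes. Then $\mathbb P(g-\mathbb Eg\ge t)\le\exp\{-2t^2/(n\Delta^2)\}$ for $t>0$.

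**(B2) Hypercontractivity** (Nelson, 1973). A polynomial $Y$ of degree $j$ in a standard normal vector satisfies $\|Y\|_\gamma\le(\gamma-1)^{j/2}\|Y\|_2$ for $\gamma\ge2$. The same bound holds for homogeneous polynomials on the unit sphere, and hence for spherical harmonics. This follows from polar coordinates, because the $L^\gamma$ norm of the radial factor is at least its $L^2$ norm.

**(B3) Funk–Hecke and Laplace formulas** (Müller, 1966). Let $(u,v)$ be a uniformly random pair of unit vectors in $\mathbb R^D$, $D\ge3$, with inner product $t$. For a spherical harmonic $Y$ of degree $j$,
$$\mathbb E[Y(v)\mid u]=P_j(t)Y(u),\qquad P_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,W\big)^j,$$
where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$.

**(B4) Gaussian tail bounds** (Laurent and Massart, 2000; Davidson and Szarek, 2001). If $W\sim N(\mu,\Gamma)$ in $\mathbb R^m$ and $\Gamma\preceq I$, then with probability at least $1-4e^{-t}$,
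$$\big|\|W\|_2^2-\mathbb E\|W\|_2^2\big|\le C\big\{\sqrt{(m+\|\mu\|_2^2)t}+t\big\}.$$
For $m\le n$, the singular values of an $n\times m$ standard normal matrix are all within $\sqrt m+\sqrt{2t}$ of $\sqrt n$, with probability at least $1-2e^{-t}$.

**(B5) Random overlaps** (Hoeffding, 1963, Theorem 4). For independent uniform $m$-subsets $S,S'$ of $[j]$ and $z\ge1$, we have $\mathbb Ez^{|S\cap S'|}\le\exp\{m^2(z-1)/j\}$.

## References

Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.

Brown, G., Linder, E., Majid, M. and Singhal, V. (2026). Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, Z., Li, S., Xia, X. and Zhang, L. (2026). Differentially private estimation and inference in high-dimensional regression with FDR control. *J. Mach. Learn. Res.* 27. arXiv:2310.16260.

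Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Fang, J., Dong, W. and Yi, K. (2022). Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*.

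Ghazi, B., Hu, X., Kumar, R. and Manurangsi, P. (2023). On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Hopkins, S., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.

Hung, E. K. H. (2026). Minimax signal detection in regression under differential privacy. arXiv:2611.04064.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*. arXiv:1009.3640.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

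Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.

Ma, T., Verchand, K. and Samworth, R. (2024). High-probability minimax lower bounds. arXiv preprint.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Müller, C. (1966). *Spherical Harmonics*. Springer.

Narayanan, S. (2022). Private high-dimensional hypothesis testing. *COLT*.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Steinke, G. F. and Steinke, T. (2025). Privately estimating black-box statistics. arXiv preprint.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

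Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
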